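# The Sample Complexity of Sobolev Training for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev Training fits a neural network to the input gradients of a target function as well as to its values. When Czarnecki et al. introduced it, they suggested that for deep ReLU networks on $\mathbb R^d$ it could divide the number of samples needed by $d+1$. They could not apply their argument to such networks, because the linear pieces share parameters and the hinges between them move. This paper proves the prediction for exact recovery of a random deep teacher with centred neurons, and shows where it stops being true. If the teacher has $P$ parameters and hidden layers of comparable width, much wider than its input, the threshold for recovery from Gaussian inputs is $(1+o(1))P/(d+1)$ samples. Above it, every student of the same architecture with zero Sobolev loss equals the teacher. Values alone need at least $(1-o(1))P$ samples. For general widths we determine the sample complexity up to a constant factor. In particular, if the widths do not increase, it is proportional to the number of neurons rather than the number of weights.

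## 1 Introduction

Neural networks are often trained to imitate a function that can be differentiated, such as a simulator or another network. Each training input then supplies a gradient along with a value. Sobolev Training [1] uses both, and in experiments it gives large savings in data, especially in distillation [1, 2].

Czarnecki et al. [1, Section 3] explain the saving through piecewise-linear functions. If the pieces are known and have independent coefficients, each piece is determined by $d+1$ values or by a single value and gradient. They offer this as intuition for deep ReLU networks, and point out that neither assumption holds there. Both obstacles are real. Since the pieces share weights, the $d+1$ equations from a new sample may largely repeat earlier ones. Since the hinges move, a student may fit the data with activation patterns unrelated to the teacher's. With about $P/d$ samples and $P$ parameters, there are too few samples to exclude this by uniform convergence over students.

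Several lines of work bear on the question. The closest is that of Milli et al. [2], who learn one hidden layer of $k$ linearly independent neurons from $O(k\log k)$ adaptive gradient and value queries. They ask whether, ignoring computation, $\tilde O(Lk)$ queries suffice for $L$ layers of width $k$. Sobolev Training has also been analysed for overparameterised two-layer networks [3] and, by the replica method, for random features [4]. For deep ReLU networks, identifiability from the whole function is studied in [5, 6, 7], and conditions for local identifiability from a finite sample are given in [8, 9]. For analytic models, including tanh networks, $2P+1$ generic values determine the function [10, 11]. For polynomials, the factor $d+1$ is the Alexander–Hirschowitz theorem [12]. These last results rely on analytic dependence on the input, whereas a ReLU gradient is locally constant.

We know of no earlier proof of the predicted saving for ReLU networks with more than one hidden layer. This paper makes three contributions. (**1**) We prove a sharp threshold at $P/(d+1)$ random samples for global identification of wide deep teachers. (**2**) We find the order of the sample complexity for general widths. For random teachers of fixed depth, this also answers the question of [2]. (**3**) We give an identification criterion for any generic teacher and input distribution, and verify it through an anti-concentration theorem for activation patterns.

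## 2 Sobolev Training with a ReLU teacher

Consider widths $k_0=d,k_1,\dots,k_L$ and $k_{L+1}=1$. A network with parameters $\theta=(W,b)$ computes
$$z_i=\sum_a W_{ia}h_a+b_i,\qquad h_i=\max(z_i,0).$$
Here $a$ runs over the layer before node $i$, and $h_c=x_c$ at an input node $c$. The output node $o$ gives $f(x)=z_o$. There are $N$ hidden neurons, $M=\sum_{l=0}^Lk_lk_{l+1}$ weights and $P=M+N+1$ parameters.

Two networks are *equivalent* if they differ by permutations and positive rescalings of hidden neurons. We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

The activation pattern $s(x)\in\{0,1\}^N$ has $s_i=1$ exactly when $z_i(x)>0$. For any pattern $s$, backpropagation computes the polynomials
$$u_o=1,\qquad v_i=\sum_m W_{mi}u_m,\qquad u_i=s_iv_i, \tag{1}$$
where $v_i$ is defined for input and hidden nodes, and the last formula applies to hidden nodes. A pattern is *compatible* with $x$ if it agrees with $s(x)$ wherever $z_i(x)\ne0$. For such a pattern,
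$$f(x)=\sum_{c=1}^d v_c(s)\,x_c+\sum_i b_iu_i(s). \tag{2}$$

The data are $(x_j,f(x_j),\nabla f(x_j))_{j\le n}$ for a teacher $\theta$. A *student* is a network of the same architecture with arbitrary real parameters. It *fits* if it has zero Sobolev loss: at each $x_j$ it has the right value, and backpropagation through some compatible pattern of its own gives the right gradient. This covers the true gradient whenever that exists. The data *identify* $\theta$ if every student that fits is equivalent to $\theta$.

**Random teachers.** Unless stated otherwise, inputs are independent $N(0,I_d)$. A *centred random teacher* has independent $N(0,1/k_{l-1})$ weights into layer $l$. Its biases are set layer by layer so that $\mathbb E_xz_i=\beta_i$, where the $\beta_i$ are independent and uniform on $[-1,1]$. This is the centring performed by batch normalisation. The law of $\theta$ has a density, so $\theta$ is almost surely generic.

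In asymptotic statements, $L$ and $\alpha\in(0,1]$ are fixed, and
$$K=\max_{0\le l\le L}k_l\to\infty,\qquad \min_{0\le l\le L}k_l\ge K^\alpha .$$
In particular $d\to\infty$, so these statements do not distinguish $d$ from $d+1$.

## 3 Theory and motivation

The main result is that in a wide network almost none of the gradient information is redundant. The proofs are in the Supplementary Materials.

**Theorem 1.** *Let $L\ge2$, let the hidden widths be within a constant factor of one another, and let $k_1/d\to\infty$. Fix $\varepsilon>0$. For a centred random teacher, with probability $1-o(1)$:*

- *(a) $n\ge(1+\varepsilon)P/(d+1)$ Sobolev samples identify the teacher;*
- *(b) $n\le(1-\varepsilon)P/(d+1)$ Sobolev samples do not;*
- *(c) $n\le(1-\varepsilon)P$ samples without gradients do not.*

Part (b) holds for every choice of inputs off the hinges. Random inputs are therefore asymptotically as good as inputs selected with knowledge of the teacher.

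A narrow layer limits what a gradient can reveal about the layers after it. Put
$$d_l=\min(k_0,\dots,k_l),\qquad n_*=\sum_{l=0}^L\frac{k_lk_{l+1}}{d_l}.$$

**Theorem 2.** *There is a constant $C=C(L,\alpha)$ such that, with probability $1-o(1)$, a centred random teacher is identified by $n\ge Cn_*$ Sobolev samples and is not identified by $n<n_*/(2L+2)$.*

If $d\ge k_1\ge\dots\ge k_L$, then $n_*=N+1$, so a constant number of samples per neuron suffices. For hidden width $k$ and fixed depth $L\ge2$, the sample complexity has order $k\max(1,k/d)$. Thus the dependence on $k$ proposed in [2] holds for $k=O(d)$, without adaptivity or logarithms, and fails for polynomially wider layers.

The negative statements come from counting equations.

**Proposition 1.** *Let $\theta$ be generic, and let no hidden $z_i$ vanish at $x_1,\dots,x_n$. The Sobolev data do not identify $\theta$ if any of the following holds:*

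- *(a) $n(d+1)<P-N$;*
- *(b) $n(d_l+1)<k_lk_{l+1}$ for some $l$;*
- *(c) some hidden neuron, in layer $l$, is active at fewer than $k_{l+1}$ of the inputs;*
- *(d) $\sum_j(1+N_j)<P-k_1(d+1)-N$, where $N_j$ counts the first-layer neurons active at $x_j$.*

*For almost every teacher and inputs, $n<P-N$ values do not identify $\theta$.*

Parts (c) and (d) explain the hypotheses of Theorem 1. By (c), one rarely active neuron can cancel the saving, which is why we centre. For (d), take all hidden widths equal to $d$. Then $N_j=(1/2+o(1))d$, so $(2L-2-o(1))d$ samples are necessary. For $L\ge3$ this exceeds $P/(d+1)\sim Ld$, so the full factor $d+1$ is not attained by square networks.

The positive statements rest on a criterion that does not require a random teacher.

**Theorem 3.** *Let $\theta$ be generic, with hidden widths at least $3$. Let the inputs be independent draws from a distribution under which every hidden $z_i$ is almost surely nonzero. Suppose that $\Pr[F(s(x))\ne0]\ge\kappa>0$ for every nonzero multilinear polynomial $F$ of degree at most $2L$. Then, for an absolute constant $C$,*
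$$n\ge \frac C\kappa\Big(n_*\log\frac2\kappa+\log\frac{2d}\delta\Big)$$
*Sobolev samples identify $\theta$ with probability at least $1-\delta$.*

The proof deals with the two obstacles separately. Once the patterns are fixed, the generic number of independent equations can be bounded below at any convenient weights. We choose weights that split the problem into $d$ scalar problems. To handle moving hinges, we show that the intercepts in (2) force any student's backpropagated signals to span the same space as the teacher's. This space has dimension only $N+1$, and individual neurons can be recognised in it from the identity $u_i(u_i-v_i)=0$.

The degeneration is in the spirit of tropical bounds for secant varieties [13]. Using algebraic independence to constrain an arbitrary competitor is an idea from generic rigidity [14, 15].

It remains to verify the hypothesis of Theorem 3.

**Theorem 4.** *For every $r$ there is $\kappa=\kappa(r,L,\alpha)>0$ such that, with probability $1-o(1)$ over a centred random teacher, every nonzero multilinear polynomial $F$ of degree at most $r$ satisfies $\Pr_x[F(s(x))\ne0]\ge\kappa$.*

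For independent fair bits this is the Boolean Schwartz–Zippel lemma. Here the bits are functions of only $d$ Gaussian variables, and $N$ may be a large power of $d$. The proof replaces independence by moving the input across one hinge at a time. The sharp constant in Theorem 1 needs one further step: a large subspace of the relevant polynomials vanishes with probability $o(1)$.

## 4 Discussion and Conclusion

The piecewise-linear count of [1] gives the correct threshold for wide, centred random ReLU teachers, despite shared weights and moving hinges. For other shapes, the saving on each weight matrix is governed by the narrowest layer that precedes it. Besides genericity, the proofs use only two deterministic properties of the teacher, (R1) and (R2) below. They apply to any other teacher with those properties.

The theorems describe the zeros of the noiseless Sobolev loss for students with the teacher's architecture. They do not show that an optimiser finds those zeros, and they give no quantitative bound under noise. The dependence of the constants on depth is not explicit. These questions remain open, as does the case of vector outputs with full Jacobians.

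---

# Supplementary Materials

## 1 Proofs

We identify functions on $\{0,1\}^N$ with multilinear polynomials. Write $\partial_iF=F|_{s_i=1}-F|_{s_i=0}$ and $s^j=s(x_j)$. The results are proved in order of dependence.

### 1.1 Proposition 1: lower bounds

*Proof.* The equivalence class of $\theta$ is a finite union of rescaling orbits. Each orbit is parametrised by the hidden biases, and is closed among parameter vectors with no zero entry. So near $\theta$ the class is an $N$-dimensional manifold, on which the biases determine the point.

Near $\theta$ the patterns $s^j$ are also constant. The data are then equivalent to the slopes and intercepts in (2), which are $n(d+1)$ integer polynomials in the parameters. At a generic point their Jacobian has maximal, hence locally constant, rank. The nearby students that fit therefore form a manifold of dimension at least $P-n(d+1)$. This proves (a).

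The same argument, applied to the $n$ values at almost every $(\theta,x_1,\dots,x_n)$, proves the final claim.

For (d), freeze the first layer. Near $x_j$ the network is a linear combination of $1$ and the $N_j$ active first-layer pre-activations. Apply the same argument to these $1+N_j$ coefficients.

For (b), vary only the weights from layer $l$ to layer $l+1$. The affine function computed near $x_j$ changes linearly in them. The change lies in the span of the local affine functions $h_a$ of layer $l$, which has dimension at most $d_l+1$. So some nonzero direction preserves all the data, and it leaves the biases fixed.

For (c), vary only the $k_{l+1}$ outgoing weights of the neuron. Each input at which it is active imposes one linear equation, and the others impose none. ∎

### 1.2 Theorem 3: identification

Let $\theta$ be generic, with hidden widths at least $3$. Let $\mathcal U_l$ be the span of the polynomials $u_i$ in layers $l,\dots,L+1$, and put $\mathcal U=\mathcal U_1$. The $u_i$ have disjoint sets of monomials, so they are a basis of $\mathcal U$.

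**Lemma 1.** *Let $1\le l\le L$, $v\in\mathcal U_{l+1}$ and $u\in\mathcal U\setminus\mathcal U_{l+1}$. Suppose that $u(u-v)=0$ on $\{0,1\}^N$. Then for some neuron $i$ in layer $l$ and some $\lambda\ne0$,*
$$v=\lambda v_i,\qquad u\in\{\lambda u_i,\ \lambda(v_i-u_i)\}.$$

*Proof.* Let $i$ lie in a hidden layer $e$. By genericity, $v_i(s)\ne0$ whenever every later hidden layer has an active bit. An element of $\mathcal U_{e+1}$ is affine in the bits of each layer separately, and the nonzero points of $\{0,1\}^k$ affinely span $\mathbb R^k$ for $k\ge2$. Hence $g\in\mathcal U_{e+1}$ and $v_ig=0$ imply $g=0$.

Now let $p,q\in\mathcal U_e$ satisfy $pq=0$. Write $p=\bar p+\sum_ip_iu_i$ and $q=\bar q+\sum_iq_iu_i$, with sums over layer $e$ and $\bar p,\bar q\in\mathcal U_{e+1}$. Expand $pq$ in the bits of layer $e$. Comparing the coefficients of $s_is_{i'}$, $s_i$ and $1$, and cancelling as above, gives
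$$p_iq_{i'}+p_{i'}q_i=0\ \ (i\ne i'),\qquad p_i\bar q+q_i\bar p+p_iq_iv_i=0,\qquad \bar p\bar q=0. \tag{3}$$

Take $p=u$ and $q=u-v$, and let $e\le l$ be the first layer in which $u$ has a nonzero coefficient. In that layer $p_i=q_i$. By (3), exactly one of these coefficients is nonzero, say $p_i=\mu$, and
$$\bar p+\bar q=-\mu v_i,\qquad \bar p\bar q=0 .$$

We claim that $\bar p=0$ or $\bar q=0$. If $e=L$, both are constants and this is clear. Otherwise apply (3) to $\bar p,\bar q$ in layer $e+1$, where $\bar p_m+\bar q_m=-\mu W_{mi}\ne0$. If all these coefficients were nonzero, three nonzero ratios $\bar p_m/\bar q_m$ would be pairwise opposite, which is impossible. By symmetry, suppose $\bar q_m=0$, so that $\bar p_m\ne0$. The first equation of (3) then makes every $\bar q_{m'}$ zero, and the second makes the rest of $\bar q$ zero. This proves the claim.

Since $v=\bar p-\bar q$, the two cases give $(u,v)=\mu(u_i,v_i)$ and $(u,v)=-\mu(v_i-u_i,v_i)$. Finally, $v_i$ has nonzero coefficients in layer $e+1$, so $v\in\mathcal U_{l+1}$ forces $e=l$. ∎

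**Lemma 2.** *Suppose no hidden $z_i(x_j)$ vanishes. The data identify $\theta$ if both of the following hold.*

- *(A) The polynomial map $W\mapsto(v_c(s^j))_{c\le d,\,j\le n}$ has Jacobian rank at least $M-N$ at some point.*
- *(B) If $p,q\in\mathcal U$ and $pq$ vanishes at $s^1,\dots,s^n$, then $pq=0$.*

*Proof.* Let $(W',b')$ fit the data. Rescale it, layer by layer, so that every hidden neuron has an incoming weight in $\{0,1,-1\}$. Then $\mathbb Q(W')$ has transcendence degree at most $M-N$.

Let $\mathbb G$ be the field generated by the coordinates of the observed gradients. By (A), the Jacobian criterion and genericity, $\mathbb G$ has transcendence degree at least $M-N$. Whatever patterns the student uses, its gradients are integer polynomials in $W'$, so $\mathbb G\subseteq\mathbb Q(W')$. Thus $W'$ is algebraic over $\mathbb G\subseteq\mathbb Q(W)$. It follows that the teacher's biases are linearly independent over $\mathbb F=\mathbb Q(W,W')$.

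Let $\mathbf u_i,\mathbf u'_i\in\mathbb F^n$ list the signals (1) of teacher and student on the sample, each with its own patterns. The intercepts in (2) agree, so
$$\sum_ib_i\mathbf u_i=\sum_ib'_i\mathbf u'_i .$$
If $\omega\in\mathbb F^n$ is orthogonal to all $\mathbf u'_i$, then $\sum_ib_i\langle\omega,\mathbf u_i\rangle=0$, so $\omega$ is orthogonal to all $\mathbf u_i$. Hence each $\mathbf u_i$ lies in the span of the $\mathbf u_i'$. By (B) with $q=1$, evaluation on the sample is injective on $\mathcal U$. The two families of $N+1$ vectors are therefore bases of the same space.

Lift the $\mathbf u'_i$ to a basis $u'_i$ of $\mathcal U$, and put $v'_i=\sum_mW'_{mi}u'_m$. Injectivity gives
$$u'_o=1,\qquad v'_c=v_c\ \text{ for inputs } c,\qquad \sum_i b'_iu'_i=\sum_i b_iu_i.$$
For hidden $i$, the product $u'_i(u'_i-v'_i)$ vanishes on the sample by (1). By (B), it vanishes identically.

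We show by downward induction that, after renumbering, $u'_i=\lambda_iu_i$ and $v'_i=\lambda_iv_i$ with $\lambda_i\ne0$. Assume this for the layers after $l$. Lemma 1 applies to each student neuron of layer $l$. Their signals are independent modulo $\mathcal U_{l+1}$, so they are matched bijectively with the teacher's neurons. Renumber accordingly, and let $J$ be the set of neurons in layer $l$ with $u'_i=\lambda_i(v_i-u_i)$.

Some teacher node $a$ in layer $l-1$ has $v_a$ in the span of the $u_i'$ of layer $l$. For $l=1$ this follows from $v_a=v'_a$. For $l>1$, the student's layers $l,\dots,L+1$ span $\mathcal U_l$, so it follows from Lemma 1 applied to a student neuron of layer $l-1$. Comparing coefficients in layer $l$ gives
$$v_a=\sum_{i\notin J}W_{ia}u_i+\sum_{i\in J}W_{ia}(u_i-v_i).$$
Hence $\sum_{i\in J}W_{mi}W_{ia}=0$ for every $m$ in layer $l+1$. Genericity forces $J=\emptyset$, which completes the induction.

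With $\lambda=1$ at the inputs and the output, we obtain $W'_{mi}=\lambda_iW_{mi}/\lambda_m$ and $b'_i=b_i/\lambda_i$. It remains to check signs. If the factors in all layers before that of $i$ are positive, then $z'_i=z_i/\lambda_i$. Choose $j$ with $u_i(s^j)\ne0$. Both networks have bit $i$ equal to $1$ there, so $z_i(x_j)>0$ and $z'_i(x_j)\ge0$. Thus $\lambda_i>0$. ∎

We now reduce (A) to $d$ scalar problems. In layer $l\le L$, colour the nodes as evenly as possible with the colours $1,\dots,d_l$, giving input $c$ the colour $c$. Assign each hidden neuron a *parent* of the same colour in the previous layer. The $M-N$ edges that do not join a neuron to its parent are *free*.

Let $W(\epsilon)$ equal $1$ on edges that join equal colours or enter the output, and $\epsilon$ on all others. The monomial of a path is the product of the bits of its hidden nodes.

Let $\phi_i$ be the sum of the monomials of the single-coloured paths from an input to $i$, with $\phi_c=1$ at an input. At $W(\epsilon)$, write the lowest-order term of $u_m$ as $\epsilon^{e_m}\psi_m$. Then $\psi_m$ is the sum of the monomials of a nonempty set of paths from $m$ to the output. Define
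$$\mathcal F_c=\operatorname{span}\{\phi_i\psi_m:\ i\to m\text{ is free and } i\text{ has colour }c\}.$$
These polynomials have degree at most $L$, and
$$\dim\mathcal F_c\le\sum_{l=0}^L\lceil k_l/d_l\rceil\, k_{l+1}\le2n_*. \tag{4}$$

**Lemma 3.** *The listed generators of $\mathcal F_c$ are linearly independent. If, for every $c$, no nonzero element of $\mathcal F_c$ vanishes on the whole sample, then (A) holds.*

*Proof.* In a nontrivial linear relation, choose an edge $i\to m$ with nonzero coefficient in the latest possible layer. Form a path from the chain of parents of $i$, this edge, and a path occurring in $\psi_m$. Its monomial occurs in $\phi_i\psi_m$, and can occur only in generators whose edge lies on the path. The earlier edges of the path are not free, and the later ones have coefficient zero. This is a contradiction.

Let $D_{ci}(s)$ be the derivative of $h_i$ with respect to $x_c$ under pattern $s$. Then $\partial v_c/\partial W_{mi}=D_{ci}u_m$. At $W(\epsilon)$, as $\epsilon\to0$, $D_{ci}$ tends to $\phi_i$ if $i$ has colour $c$, and to $0$ otherwise.

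Keep the Jacobian columns of the free edges, and divide the column of $i\to m$ by $\epsilon^{e_m}$. The limit is block diagonal, and block $c$ evaluates the generators of $\mathcal F_c$ on the sample. It has full column rank, so (A) holds at $W(\epsilon)$ for small $\epsilon>0$. ∎

*Proof of Theorem 3.* Reveal the samples in order, and follow the subspace of $\mathcal F_c$ that vanishes on those seen so far. While it is nonzero, each sample lowers its dimension with probability at least $\kappa$. By (4) and the Chernoff bound, it survives with probability at most $e^{-\kappa n/8}$ once $\kappa n\ge4n_*$. A union bound over $c$ and Lemma 3 give (A).

The zero sets of elements of $\mathcal U$ have VC dimension at most $N+1$. Hence the sets $\{p\ne0\}\cap\{q\ne0\}$, for $p,q\in\mathcal U$, have VC dimension $O(N)$. Each nonempty one has probability at least $\kappa$, because $\deg(pq)\le2L$.

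The $\epsilon$-net theorem [16] states that, for a class of VC dimension $D$, a sample of size $O(\kappa^{-1}(D\log(2/\kappa)+\log(2/\delta)))$ meets every member of probability at least $\kappa$, except with probability $\delta/2$. Since $N\le n_*$, this gives (B). Lemma 2 finishes the proof. ∎

### 1.3 Theorem 4: anti-concentration

Put $\Lambda=\log K$ and $\eta=K^{-\alpha/4}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $z\in\mathbb R^N$ for the hidden pre-activations. For a set $A$ of hidden neurons, $\mathbb R^A$ is viewed as a subspace of $\mathbb R^N$.

Fix an integer $R$. A teacher is *$R$-regular* if there are vectors $\xi_i\in\mathbb R^d$, one per hidden neuron, with the following properties, where $\Xi t=\sum_it_i\xi_i$.

- **(R1)** $\mathbb Ez_i^2\le4$, $\ \frac12\le|\xi_i|^2\le4^L$, and $|\langle\xi_i,\xi_{i'}\rangle|\le\eta$ for $i\ne i'$.
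- **(R2)** With probability at least $1-K^{-R-1}$ over $x$, we have $\|z(x)\|\le\Lambda$ and, for all $|A|\le R$ and $t,t'\in[-6\Lambda,6\Lambda]^A$,
$$\|z(x+\Xi t)-z(x+\Xi t')-(t-t')\|\le\eta\,(\|t-t'\|+1/N). \tag{5}$$

Thus a step along $\xi_i$ changes $z_i$ and hardly changes any other pre-activation.

**Lemma 4.** *A centred random teacher is $R$-regular with probability $1-o(1)$.*

*Proof.* We first work with the joint law of teacher and input. Write $X=O_*(Y)$ if, for every $\epsilon>0$, there is $c_0>0$ with $\Pr[|X|>K^\epsilon Y]\le\exp(-K^{c_0})$ for large $K$. Put $\rho=K^{-\alpha/2}$.

At an input node let $g_c=\bar g_c$ be the $c$-th coordinate vector, and let $s_c=1$. For hidden $i$, define
$$g_i=\sum_aW_{ia}s_ag_a,\qquad \bar g_i=\sum_aW_{ia}\bar g_a .$$
Then $g_i=\nabla z_i(x)$ almost surely. With $\chi_0=1$ and $\chi_l=2^{1-l}$ for $l\ge1$, we claim that for $i$ in layer $l$ and any input or hidden $i'$,
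$$\langle\bar g_i,\bar g_{i'}\rangle=\delta_{ii'}+O_*(\rho),\qquad \langle g_i,g_{i'}\rangle,\ \langle g_i,\bar g_{i'}\rangle=\chi_l\delta_{ii'}+O_*(\rho). \tag{6}$$

Induct on the later of the two layers, again called $l$, and condition on $x$ and the earlier layers. If only one of the two nodes lies in layer $l$, the inner product is a centred Gaussian. Its variance is $O_*(1/k_{l-1}+\rho^2)=O_*(\rho^2)$.

If both lie in layer $l$, the inner product is $W_i^\top GW_{i'}$, where $G$ is fixed by the conditioning and $\|G\|_F=O_*(k_{l-1}\rho)$. The Hanson–Wright inequality [17] implies that a standard Gaussian quadratic form deviates from its mean by more than $t$ times its Frobenius norm with probability at most $2e^{-c_1t}$, for $t\ge1$. So the inner product is $\delta_{ii'}\operatorname{tr}G/k_{l-1}+O_*(\rho)$.

To evaluate the trace, note that $z_a=\langle W_a,h-\mathbb Eh\rangle+\beta_a$, where $h$ is the preceding layer. Given $x$ and the earlier layers, the bits of a hidden layer are therefore independent and fair. Their mean is $\frac12+O_*(\rho)$, and (6) follows.

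Set $\xi_i=\bar g_i/\chi_l$. The bounds on the $\xi_i$ in (R1) follow from (6). With probability $1-o(1)$ all weights have magnitude at most $1$, so each $z_i$ is $K^L$-Lipschitz.

Let $\mathcal B$ be the set of inputs that lie on a hinge, or at which $|g_i|^2>2$ or $|\langle g_i,\xi_a\rangle-\delta_{ia}|>K^{-\alpha/3}$ for some hidden $i,a$. By (6) and Markov's inequality, with probability $1-o(1)$ the teacher has $\Pr_x[\mathcal B]\le\exp(-K^{c_0})$ for a fixed $c_0>0$. Fix such a teacher.

The Gaussian Poincaré inequality gives $\mathbb Ez_i^2\le1+\mathbb E|g_i|^2\le4$. Its $L^p$ form [18] is
$$\|z_i-\beta_i\|_{L^p}\le C\sqrt p\,\big\||g_i|\big\|_{L^p}.$$
Taking $p=\Lambda^{3/2}$ gives $\Pr[|z_i|>\Lambda]\le e^{-p}$ for large $K$, which is smaller than every inverse power of $K$.

For a shift $w$ with $|w|=O(\Lambda)$, the Gaussian change of variables and Cauchy–Schwarz give
$$\Pr[x+w\in\mathcal B]\le e^{|w|^2/2}\Pr[\mathcal B]^{1/2}\le\exp(-K^{c_0}/3).$$
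Fix $t,t'$. Except with probability $\exp(-K^{c_0}/4)$, at most a fraction $K^{-L-3}$ of the segment from $x+\Xi t'$ to $x+\Xi t$ lies in $\mathcal B$. Integrating along the segment bounds the left side of (5) by
$$RK^{-\alpha/3}\|t-t'\|+O(K^{-3}\Lambda).$$
Take a union bound over the polynomially many sets $A$ and pairs $t,t'$ in a grid of mesh $K^{-L-3}$. The Lipschitz bound extends the estimate to all $t,t'$. Since $K^{-3}\Lambda=o(\eta/N)$, this gives (R2). ∎

From now on fix a sequence of $R$-regular teachers with $K\to\infty$, and take probabilities over $x$. Sets and polynomials may depend on $K$ arbitrarily, so all limits are uniform in their choice. Write $A+i$ for $A\cup\{i\}$. For $1/N\le\tau\le1$, put
$$B_A=\{x:\ |z_a(x)|\le\tau\text{ for all }a\in A\}.$$

**Slices.** For $|A|\le R$, decompose $x=y+\Xi T$, where $T\in\mathbb R^A$ and $y$ is orthogonal to the $\xi_a$ with $a\in A$. The Gaussian vector $T$ is independent of $y$. By (R1), its density on $Q=[-5\Lambda,5\Lambda]^A$ is $(1+o(1))\prod_a\gamma_a(t_a)$, where $\gamma_a$ is the density of $N(0,|\xi_a|^{-2})$.

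Call $y$ *good* if $\|z(y)\|\le3\Lambda$ and (5) holds with $y$ in place of $x$ for $t,t'\in Q$. This is so whenever $x$ satisfies (R2) and $\|T\|\le\Lambda$. Hence $y$ is good and $T\in Q$ outside an event of probability $O(K^{-R-1})=O(\eta\tau^R)$. That event is absorbed in all the error terms below.

For good $y$, put $Z(t)=z(y+\Xi t)$. Then $Z(t)=z(y)+t+o(1)$ on $Q$. In particular $z(y)_A=z(x)_A-T+o(1)$, so $z(y)_A$ is bounded in probability by (R1).

Let $A'\subseteq A$, and fix the coordinates of $t\in Q$ outside $A'$. Brouwer's theorem, applied to $t_{A'}\mapsto t_{A'}-Z(t)_{A'}$, gives a point $t^*$ with these fixed coordinates and
$$Z(t^*)_{A'}=0,\qquad t^*_{A'}=-z(y)_{A'}+o(1).$$
By (5), $\|Z(t)_{A'}\|\le\tau$ implies $\|t-t^*\|\le2\tau$. This in turn implies
$$\|Z(t)-Z(t^*)-(t-t^*)\|\le3\eta\tau. \tag{7}$$
We obtain the following description.

> (∗) The set of $t_{A'}$ for which $x\in B_{A'}$ and $s_{A'}$ takes a prescribed value differs, by volume $O(\eta\tau^{|A'|})$, from a cube of side $\tau$ with a corner at $t^*_{A'}$.

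Taking $A'=A$, and using (7) and the bounded density of $T$, we get
$$\Pr[B_A]=O(\tau^{|A|}),\qquad \Pr[B_A,\ |z_a|\le3\eta\tau]=O(\eta\tau^{|A|})\quad(a\in A). \tag{8}$$

Still with $A'=A$, choose $t^*$ measurably in $y$, and put $t^*=0$ if $y$ is not good. Let $x^*=y+\Xi t^*$, and let $\nu_A$ be the law of $s(x^*)$. For good $y$, the point $x^*$ lies on all the hinges in $A$. Note that $\nu_\emptyset$ is the law of $s(x)$.

**Lemma 5.** *Let $|A|\le R-1$, let $I$ be disjoint from $A$, and let $\eta\tau|I|\to0$. Let $\mathcal E$ be an event determined by the bits in $A\cup I$. Then*
$$\Pr[B_A,\ s(x)\in\mathcal E]=o(\tau^{|A|})\iff\max_{\sigma\in\{0,1\}^A}\nu_A[(\sigma,s_I)\in\mathcal E]\to0 .$$

*Proof.* By (7), on $B_A$ we have $s_I(x)=s_I(x^*)$ unless $|z_i(x)|\le3\eta\tau$ for some $i\in I$. By (8) for $A+i$, this exception has probability $O(|I|\eta\tau^{|A|+1})=o(\tau^{|A|})$. So (∗) gives
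$$\tau^{-|A|}\Pr[B_A,\ s(x)\in\mathcal E]=\sum_\sigma\mathbb E\big[w_\sigma\,\mathbf 1\{(\sigma,s_I(x^*))\in\mathcal E\}\big]+o(1),$$
where $w_\sigma(y)$ is the average density of $T$ on the corresponding cube. The weights $w_\sigma$ are bounded above. Their reciprocals are bounded in probability, because $t^*$ is. Both implications follow. ∎

*Proof of Theorem 4.* Take $R=r+1$. By Lemma 4, it suffices to exclude a sequence of $R$-regular teachers and nonzero polynomials $F$ of degree at most $r$ with $\nu_\emptyset[F\ne0]\to0$.

More generally, suppose that $F$ is nonconstant, involves no bit of $A$, has degree at most $r-|A|$, and satisfies $\nu_A[F\ne0]\to0$. Let $I$ be the set of bits on which $F$ depends. Put $\tau=1/|I|$ and $X=\#\{i\in I:|z_i|\le\tau\}$.

By (8), $\mathbb E[X^2\mathbf 1_{B_A}]=O(\tau^{|A|})$. Cauchy–Schwarz and Lemma 5 give
$$\sum_{i\in I}\Pr[B_{A+i},\ F\ne0]\le\big(\mathbb E[X^2\mathbf 1_{B_A}]\,\Pr[B_A,\ F\ne0]\big)^{1/2}=o(\tau^{|A|}).$$
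Some term is therefore $o(\tau^{|A|+1})$. For that $i$, Lemma 5 shows that both $F|_{s_i=0}$ and $F|_{s_i=1}$ vanish with $\nu_{A+i}$-probability tending to $1$. Hence $\nu_{A+i}[\partial_iF\ne0]\to0$.

The polynomial $\partial_iF$ is nonzero, has smaller degree and involves no bit of $A+i$. Repeating at most $r$ times, along subsequences, we reach a nonzero constant that vanishes with probability tending to $1$. This is impossible. ∎

### 1.4 Theorem 2: general widths

*Proof.* For a generic teacher no affine piece of any $z_i$ is identically zero, so Gaussian inputs almost surely avoid the hinges. The upper bound follows from Theorem 3 and from Theorem 4 with $r=2L$.

For the lower bound, choose $l$ with $k_lk_{l+1}/d_l\ge n_*/(L+1)$. Then $n(d_l+1)\le2nd_l<k_lk_{l+1}$, and Proposition 1(b) applies. ∎

### 1.5 Theorem 1: the sharp threshold

We keep the notation of Section 1.3. The next lemma adapts the sphere-packing bound of coding theory to activation patterns.

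**Lemma 6.** *Let $|A|\le R-2$ and let $I$ be disjoint from $A$. Let $J\subseteq I$ be an ordered set with $|J|\ge\delta|I|\to\infty$, for a fixed $\delta>0$. For $i\in J$, let $F_i$ be a polynomial in the bits of $I$ that involves no bit of $J$ earlier than $i$. If $\max_{i\in J}\nu_{A+i}[\partial_iF_i=0]\to0$, then*
$$\nu_A[F_i=0\text{ for all }i\in J]\to0 .$$

*Proof.* Choose $\tau=\min(|I|,1/\eta)^{1/2}/|I|$. Then $\tau\to0$, $\tau|J|\to\infty$ and $\eta\tau|I|\to0$. Let $\mathcal E$ be the common zero set. We first show that $\mathcal E$ is rare near many hinges, and then deduce that it is rare.

Let $\mathcal E_i=\mathcal E\cap\{\partial_iF_i\ne0\}$, and let $\mathcal E_i'$ be its image under flipping bit $i$. On $\mathcal E'_i$, the last nonzero polynomial in the list is $F_i$. So the sets $\mathcal E'_i$ are disjoint, and
$$\sum_{i\in J}\Pr[B_{A+i},\ \mathcal E'_i]\le\Pr[B_A]=O(\tau^{|A|}).$$
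For all $i$ in a set $J'$ containing at least half of $J$, the $i$-th term is $O(\tau^{|A|}/|J|)=o(\tau^{|A|+1})$.

The condition in Lemma 5 for $A+i$ is unchanged by flipping bit $i$. Hence the bound $o(\tau^{|A|+1})$ also holds with $\mathcal E_i$ in place of $\mathcal E_i'$. By the hypothesis and Lemma 5, it holds for $\{\partial_iF_i=0\}$ as well, and therefore for $\mathcal E$.

Let $X_i=\mathbf 1\{|z_i|\le\tau\}/(2\tau)$, and let $X$ be the average of the $X_i$ over $J'$. We have shown that
$$\mathbb E[X\mathbf 1_{\mathcal E}\mathbf 1_{B_A}]=o(\tau^{|A|}). \tag{9}$$

Put $Y_i=\gamma_i\big(z_i(x)-\langle\xi_i,x\rangle/|\xi_i|^2\big)$, and let $Y$ be the average of the $Y_i$ over $J'$. We claim that
$$\mathbb E[(X-Y)^2\mathbf 1_{B_A}]=o(\tau^{|A|}). \tag{10}$$
By (8), the diagonal terms contribute $O(\tau^{|A|-1}/|J'|)=o(\tau^{|A|})$.

For $i\ne i'$, use the slice for $A^+=A\cup\{i,i'\}$. On it $Y_i=\gamma_i(z_i(y))+o(1)$, and likewise for $i'$. The densities $\gamma_a$ are even and uniformly Lipschitz, and $\tau\to0$. So (∗) and Fubini's theorem give, for good $y$ and $A\subseteq A'\subseteq A^+$,
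$$\Pr[B_{A'},\ T\in Q\mid y]=(2\tau)^{|A'|}\Big(\prod_{a\in A'}\gamma_a(z_a(y))+o(1)\Big). \tag{11}$$
The four products $X_iX_{i'}$, $X_iY_{i'}$, $Y_iX_{i'}$ and $Y_iY_{i'}$, each restricted to $B_A\cap\{T\in Q\}$, therefore have the same conditional expectation up to $o(\tau^{|A|})$. They cancel in the off-diagonal term, which proves (10).

By (8), (9), (10) and Cauchy–Schwarz, some $i\in J'$ has $\mathbb E[Y_i\mathbf 1_{\mathcal E}\mathbf 1_{B_A}]=o(\tau^{|A|})$. Fix $\epsilon>0$ and split according to whether $Y_i\ge\epsilon$. Using (11) with $A'=A$, we obtain
$$\tau^{-|A|}\Pr[B_A,\ \mathcal E]\le O\big(\Pr[\gamma_i(z_i(y))<2\epsilon]\big)+o(1).$$
Since $z_i(y)$ is bounded in probability, letting $K\to\infty$ and then $\epsilon\to0$ shows that the left side tends to $0$. Lemma 5 concludes the proof. ∎

**Lemma 7.** *Assume the widths are as in Theorem 1 and $R\ge3$. Fix $\delta>0$. Uniformly over colours $c$ and subspaces $V\subseteq\mathcal F_c$ with $\dim V\ge\delta n_*$, the probability that all of $V$ vanishes at $s(x)$ tends to $0$.*

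*Proof.* First apply Lemma 6 to a reduced echelon basis of a space of linear forms, with $J$ the set of pivots. This gives:

> (†) Let $|A|\le1$, let $I$ be disjoint from $A$, and let $|I|\to\infty$. A space of linear forms in the bits of $I$ of dimension $\Omega(|I|)$ vanishes with $\nu_A$-probability $o(1)$.

Here $d_l=d$ for all $l\le L$, and a colour class in hidden layer $l$ has size $(1+o(1))k_l/d\to\infty$. Call the sum of the bits in such a class a *class sum*. By (†), a class sum not involving $A$ is positive with $\nu_A$-probability $1-o(1)$.

For $i$ of colour $c$ in layer $l\ge1$, we have $\phi_i=s_i\Phi_l$, where $\Phi_l$ is the product of the class sums of colour $c$ in the earlier hidden layers. For hidden $m$, we have $\psi_m=s_m\Psi_m$, where $\Psi_m$ is the product of the class sums of $m$'s colour in the later hidden layers.

By Lemma 3, each $F\in\mathcal F_c$ is uniquely $\sum_ma_m\psi_m$, where $a_m$ is a combination of the $\phi_i$ over free edges $i\to m$ with $i$ of colour $c$. Order the nodes $m$ layer by layer, earlier layers first. Let $V_m$ consist of the components $a_m$ of those $F\in V$ whose earlier components vanish. Then $\sum_m\dim V_m=\dim V$, and $\dim V_m\le2k_l/d$ for $m$ in layer $l+1$.

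The output node contributes $o(n_*)$. So some hidden layer $l+1$ contributes at least
$$\frac{\delta n_*}{2L}\ge\frac{\delta\, k_lk_{l+1}}{2Ld}.$$
At least $\delta k_{l+1}/(8L)$ of its nodes then have $\dim V_m\ge\delta k_l/(4Ld)$. Remove the $o(k_{l+1})$ nodes of colour $c$, and call the remaining set $J$. The hidden widths are comparable, so $|J|=\Omega(N)$.

For $m\in J$, choose $a_m\in V_m$ that vanishes only at patterns where all of $V_m$ vanishes. This is possible because there are finitely many patterns. Choose $F_m\in V$ whose first nonzero component is $a_m$.

Every component involves only bits of colour $c$, and $\psi_{m'}$ involves only $s_{m'}$ and bits in later layers. Hence $F_m$ involves no earlier bit of $J$, and
$$\partial_mF_m=a_m\Psi_m .$$
If $l=0$, then $a_m$ is a nonzero constant. Otherwise $V_m$ is $\Phi_l$ times a space of linear forms to which (†) applies with $A=\{m\}$. In both cases $\nu_{\{m\}}[\partial_mF_m=0]\to0$. Now apply Lemma 6 with $A=\emptyset$ and with $I$ the set of all hidden neurons. ∎

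*Proof of Theorem 1.* Parts (b) and (c) follow from Proposition 1, since $N=o(P)$.

For (a), fix a generic $(2L+1)$-regular teacher, as Lemma 4 allows. Let $\kappa$ be the constant obtained in the proof of Theorem 4 for $r=2L$. Under the assumptions on the widths,
$$n_*=\frac Md=(1+o(1))\frac P{d+1},\qquad \dim\mathcal F_c\le(1+o(1))\,n_*,\qquad \frac{n_*}N\to\infty .$$
The last relation uses $L\ge2$. It gives (B) with probability $1-o(1)$, as in the proof of Theorem 3.

For (A), fix a small $\delta>0$, and follow the subspace of $\mathcal F_c$ that vanishes on the samples seen so far. While its dimension is at least $\delta n_*$, Lemma 7 shows that each sample lowers it with probability at least $1-\delta$. After that, each sample lowers it with probability at least $\kappa$ until it reaches $0$.

By the Chernoff bound, the first phase ends within $(1+3\delta)n_*$ samples and the second within a further $2\delta n_*/\kappa$, except with probability $e^{-\Omega(n_*)}$. Choose $\delta$ so that $3\delta+2\delta/\kappa<\varepsilon/2$, and take a union bound over the $d\le n_*$ colours. Lemma 3 gives (A), and Lemma 2 shows that the data identify the teacher. ∎
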